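# Average-Linkage Clustering Simulates Adaptive Matrix Queries: A Tight Lower Bound under a Static OuMv Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed for exact average-linkage hierarchical agglomerative clustering (HAC) on a graph with $n$ vertices and $m$ edges. It can be done in $\tilde O(n\sqrt m)$ time, and the published matching lower bound covers only combinatorial algorithms on sparse graphs. We prove that HAC can carry out adaptive matrix computations. A Boolean circuit with $N^2$ gates that makes $N$ adaptive vector-matrix-vector queries to an $N\times N$ Boolean matrix reduces, in randomized $\tilde O(N^2)$ time, to one HAC instance with $\tilde O(N^2)$ edges.

The reduction is unconditional. We derive lower bounds from it under a new hypothesis, a static strengthening of the online matrix-vector conjecture, which says that such circuits need $N^{3-o(1)}$ time. Under this hypothesis, $n\sqrt m$ is optimal up to subpolynomial factors at every polynomial density, even for algorithms that use fast matrix multiplication. So is the finer bound $n\bar\alpha$, where $\bar\alpha$ is the largest arboricity of a contracted graph.

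## 1 Introduction

Hierarchical agglomerative clustering starts from singleton clusters and repeatedly merges the most similar pair. In its most widely used form, *average-linkage*, the similarity of two clusters is the mean similarity of their members. Large inputs are usually given as sparse similarity graphs, so the running time should be measured against the number of edges.

Dhulipala, Eisenstat, Łącki, Mirrokni and Shi [6] gave nearly-linear time graph algorithms for several linkage measures and for approximate average-linkage. For exact average-linkage they obtained $\tilde O(n\bar\alpha)$ time, where $\bar\alpha=O(\sqrt m)$ is the largest arboricity among the contracted graphs that arise. They asked whether nearly-linear time is possible.

Bateni, Dhulipala, Gowda, Hershkowitz, Jayaram and Łącki [3] reduced triangle detection to this problem. Under the combinatorial Boolean matrix multiplication conjecture, combinatorial algorithms therefore need $n^{3/2-o(1)}$ time on sparse graphs. For general algorithms their bound is only $n^{\omega/2-o(1)}$, where $\omega$ is the matrix multiplication exponent. This is trivial if $\omega=2$, and it is at most $n^{9/8}$ given the recently announced bound $\omega\le 9/4$ [14]. They asked whether algebraic methods can beat $n^{3/2}$.

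The gap has a simple cause. Triangle detection asks $N$ questions about a matrix, all known in advance, and fast matrix multiplication answers them together. We show that HAC can ask the same number of questions *adaptively*, computing each from the earlier answers, on a graph that is only polylogarithmically larger.

### 1.1 Our Contributions

Let $M$ be an $N\times N$ Boolean matrix. A *circuit over $M$* has no free inputs and is built from three kinds of gates.

- An *ordinary gate* is a constant or a Boolean gate of fan-in at most two.
- A *query gate* reads a set $U$ of rows and a set $V$ of columns, given by $2N$ wires. It reports whether the submatrix $M[U,V]$ contains a one.
- A *product gate* reads a vector $v$ and outputs the Boolean product $Mv$.

**Simulating adaptive queries.** Our main result needs no hardness assumption.

**Theorem 1.** *Let $1\le q\le b\le N$. Given $M$ and a circuit over $M$ consisting of at most $q$ query gates and $qN$ ordinary gates, a randomized algorithm builds in $\tilde O(N^2)$ time a graph with*
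$$n=\tilde O(N^2q/b),\qquad m=\tilde O(N^2),\qquad \bar\alpha=\tilde O(b),$$
*and with positive integer weights bounded by $N^{O(1)}$. With high probability, the values of all gates can be read in $\tilde O(N^2)$ time from every exact average-linkage dendrogram of this graph, however ties are broken. If $b\le\sqrt N$, any of the $q$ query gates may instead be a product gate.*

For $q=b=N$, this says that any $O(n^{3/2-\epsilon})$-time algorithm for sparse graphs evaluates every circuit with $N^2$ ordinary gates and $N$ query gates in truly subcubic time.

**A tight conditional lower bound.** We propose that this is impossible.

**Static OuMv Hypothesis.** *There is no $\epsilon>0$ for which a randomized algorithm, given $M$ and a circuit over $M$ with $N^2$ ordinary gates and $N$ query gates, evaluates the circuit in $O(N^{3-\epsilon})$ time.*

**Theorem 2.** *Assume the Static OuMv Hypothesis. Fix $\mu\in[1,2)$, $\theta\in(\mu-1,\mu/2]$ and $\epsilon>0$. No randomized algorithm solves exact average-linkage HAC in $O(n^{1+\theta-\epsilon})$ time on all graphs with at most $n$ vertices, at most $n^\mu$ edges, $\bar\alpha\le n^\theta$, and polynomially bounded integer weights.*

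Every graph satisfies $m/n\le\bar\alpha=O(\sqrt m)$. Theorem 2 thus covers every polynomial setting in which the $\tilde O(n\bar\alpha)$ bound of [6] exceeds the input size. The case $\theta=\mu/2$ matches $\tilde O(n\sqrt m)$, and for $\mu=1$ it gives $n^{3/2-o(1)}$.

The hypothesis is new. It implies the online matrix-vector (OMv) conjecture [11], since an online algorithm can evaluate the gates in order. We do not know the converse, so Theorem 2 is not a lower bound under OMv alone. The obvious way to use fast matrix multiplication is to look $t$ queries ahead, but this creates $2^t$ branches and saves only a logarithmic factor. Section 4.1 shows that refuting the hypothesis would speed up the simulation of Boolean networks.

**A superlinear bound from a weaker assumption.** A product gate and $O(N)$ ordinary gates simulate a query gate. Assuming that circuits with product gates need cubic time is therefore a weaker assumption, and it still excludes nearly-linear time.

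**Theorem 3.** *Suppose exact average-linkage HAC with polynomially bounded integer weights can be solved in $O(m^{5/4-\epsilon})$ time for some $\epsilon\in(0,1/4]$. Then circuits with $N$ product gates and $N^2$ ordinary gates can be evaluated in randomized $\tilde O(N^{3-2\epsilon})$ time. Moreover, whether an $N$-state alternating automaton over a fixed alphabet accepts a word of length $\ell\ge\sqrt N$ can be decided in randomized $\tilde O(\ell N^{2-2\epsilon})$ time.*

Here each state of an alternating automaton is existential or universal. The textbook algorithm takes $O(\ell N^2)$ time.

### 1.2 Related Work

The closest work is [3]. We use its idea of encoding a set by letting equal-sized clusters absorb a leaf either just before or just after a critical similarity. A large absorbing root also appears in its CC-hardness proof for trees. The P-completeness proof in [7] evaluates monotone circuits with HAC, and Tseng, Dhulipala and Shun [15] prove lower bounds for dynamic HAC. What is new here is a two-way coupling between a circuit and matrix queries with polylogarithmic overhead. It includes a way to repair the matrix after each positive answer, whereas the reduction of [3] ends at the first one.

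The OMv conjecture and its vector-matrix-vector form, OuMv, are due to Henzinger, Krinninger, Nanongkai and Saranurak [11]. They also reduce products to queries on blocks, as we do. Larsen and Williams [12] gave a subpolynomial speedup. Bringmann, Grønlund, Künnemann and Larsen [4] proposed NFA acceptance as a static source of OMv hardness, and their hypothesis was recently refuted [16]. An NFA only composes matrix-vector products, while our circuits compute arbitrarily between queries, and we know of no extension of that result to them. The 3SUM, APSP and hyperclique hypotheses have also been refuted [1, 8]. In view of this, we regard the unconditional Theorem 1 as the primary result.

Our repair procedure uses read-once memory built from a switching network that feeds back into itself. This idea comes from work on cyclic circuits by Heath, Kolesnikov and Ostrovsky [10] and Heath [9]. We also use the layered online matching of Musatov, Romashchenko and Shen [13].

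### 1.3 Preliminaries

We use the word RAM with logarithmic word size. Randomized algorithms may err with probability $1/3$. In the reductions, $\tilde O$ hides powers of $\log N$, and *with high probability* (whp) means with probability $1-N^{-c}$ for any desired constant $c$. The *arboricity* of a graph is the least number of forests that cover its edges. We need two classical constructions.

**Lookups.** Given an array of $a$ bits and $a'$ indices, a circuit of size $\tilde O(a+a')$ outputs the indexed bits. It sorts entries and requests together with Batcher's network [2], copies each entry to the requests that follow it, and sorts back.

**Nonblocking networks (Cantor [5]).** For every power of two $p$ there is a directed acyclic graph with $p$ sources, $p$ sinks, $O(p\log^2p)$ edges and depth $O(\log p)$ with the following property. Given any vertex-disjoint source-sink paths, any unused source can be joined to any unused sink by a path disjoint from all of them.

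Both objects can be built in time nearly linear in their size.

## 2 Graph-Based HAC

Let $G$ be a connected graph with positive edge weights, where missing edges count as zero. The *similarity* of two clusters is
$$\mathcal W(A,A')=\frac{1}{|A||A'|}\sum_{a\in A,\;a'\in A'}w(a,a').$$
A *run* of HAC starts from singletons and repeatedly merges a pair of maximum similarity, breaking ties arbitrarily. Its *dendrogram* is the tree of merges, each labeled by its similarity. An exact algorithm outputs the dendrogram of some run. Our bounds on $\bar\alpha$ hold for the contracted graphs of all runs.

The value $\mathcal W(A\cup A',A'')$ is a weighted average of $\mathcal W(A,A'')$ and $\mathcal W(A',A'')$. Hence the similarities of successive merges never increase. A cluster *absorbs* a vertex when it merges with that singleton.

## 3 Simulation Framework

In this section we define a simple machine and show that HAC executes it. Section 4 programs the machine.

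**Overview.** The construction has one large *root* cluster, adjacent to every variable and rule of a logic program. The root absorbs singletons in order of their total edge weight to it, and absorbing a vertex raises this weight for the vertex's neighbors. The root can therefore fire rules in an order that depends on the data.

There are also many *slot* clusters of equal size, which stand for rows and columns. In each step, every slot absorbs one *token*, either early or late. Between these two moments, two slots merge only if a heavier edge joins them and both are late. HAC thus finds a maximal matching in a submatrix at a cost of one token per slot. The root selects the submatrix by taking tokens away, and learns the result from the tokens left over. *Filler* vertices keep the root and the slots in step.

### 3.1 Board Machines

A *board machine* runs for $R$ rounds and has $g$ boards. Each board has $P\ge R$ slots, and each slot is *left* or *right*. A *link* joins a left and a right slot of one board. Slots $1,\dots,R$ of a board are *spare* and start without links. The other slots start with arbitrary given links. In round $k$, slot $k$ is the *new* slot of its board. The non-spare slots and slots $1,\dots,k-1$ are *older* than it. All slots start alive.

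The machine has Boolean variables, initially false, and *rules*. A rule has a *body* of one or two variables and a nonempty set of *heads*, disjoint from the body. Once its body is true, the rule *fires* and sets its heads to true. Two families of variables are special.

- The *inputs* are $\mathsf{tick}_k$, $\mathsf{alive}_{s,k}$ and $\mathsf{dead}_{s,k}$, for all slots $s$ and rounds $k$. They are never heads. The *inputs of round $k$* are $\mathsf{tick}_k$, $\mathsf{alive}_{s,k-1}$ and $\mathsf{dead}_{s,k-1}$, as far as these exist, for $1\le k\le R+1$.
- The *vetoes* are $\mathsf{veto}^{o,e}_{s,k}$ for $o,e\in\{0,1\}$. They never occur in a body.

All other variables are *internal*.

> **Algorithm 1.** Round $k$ of a board machine.
>
> 1. **Deduce.** Set $\mathsf{tick}_k$. If $k>1$, set $\mathsf{alive}_{s,k-1}$ for each live slot and $\mathsf{dead}_{s,k-1}$ for each dead slot. Fire rules, each at most once, until no more can fire.
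> 2. **Instruct.** Each slot $s$ receives the pair $(o,e)$ for which $\mathsf{veto}^{o,e}_{s,k}$ is false.
> 3. **Match.** An adversary picks a maximal matching among the links between live slots with $o=1$. The matched slots die.
> 4. **Link.** Each live slot with $e=1$ that is older than the new slot of its board, and on the opposite side, becomes linked to it.

The machine is *proper with load $\Lambda$* if two conditions hold in every round of every execution. First, after Step 1 exactly one of each slot's four vetoes for that round is false, and it stays false forever. Second, the number of variables set plus rules fired in the round is at most $\Lambda$.

**Theorem 4.** *Consider a board machine with $S$ variables and rules in total, whose rules have total length $E$ and at most $h$ heads each. Given $\Lambda$, one can build in linear time a connected graph with*
$$n=O(S+\Lambda R+gPR),\qquad m=O(n+E+gP^2),\qquad \bar\alpha\le P+h+4,$$
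*and positive integer weights bounded by $n^{O(1)}$, together with a number $f$. If the machine is proper with load $\Lambda$, then every run of HAC corresponds to an execution in which an internal variable ends up true if and only if its first merge has similarity greater than $f$.*

### 3.2 Construction

**Parameters.** Let
$$\sigma=300R,\quad X=303R,\quad Q=\left\lceil\frac{\Lambda+2}{\sigma-1}\right\rceil,\quad x_k=\sigma+3(k-1),\quad y_k=\sigma+3k-1 .$$
Thus $x_k=y_{k-1}+1$ and $y_k=x_k+2$. Live slots will have size $x_k$ when round $k$ begins.

**Vertices.** The *root core* is a star on $Qy_0^2$ vertices, and each slot has a *core* that is a star on $\sigma$ vertices. An edge to the root or to a slot always ends at the center of its star. Outside the cores there are:

- one vertex for each variable and each rule;
- an *inverter* $\mathsf{inv}_{s,k}$ for each slot and round;
- $7QX$ *fillers* for each round, each with its own *partner*.

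This fixes $n$, and $Q\le n$.

The *tokens* of slot $s$ in round $k$ are its four vetoes, of *grade* $x_k$, the variable $\mathsf{dead}_{s,k}$, of grade $x_k+1$, and $\mathsf{inv}_{s,k}$, of grade $x_k+2$. Vetoes with $o=1$ are *late*, and all other tokens are *early*.

**Weights.** Let
$$\gamma=2R+2,\quad \lambda=n^2X^3,\quad B=100\lambda X,\quad D=QB,\quad \tau=B/X^2,\quad f_k=\lfloor B/y_k^2\rfloor-1,$$
and put $f=f_R$. Note that $\tau=100n^2X^2$ and $f_1>\dots>f_R\ge\tau$. The edges are as follows.

| Edge | Weight |
|---|---|
| inside a core | $2nD$ |
| root to a non-input variable | $D-\gamma$ |
| root to an input of round $k$ | $D-2k+1$ |
| root to a filler of round $k$ | $D-2k$ |
| root to a rule with $r$ body variables and $h'$ heads | $D-r(h'+1)\gamma$ |
| that rule to each body variable | $(h'+1)\gamma$ |
| that rule to each head | $\gamma$ |
| left slot to right slot on the same board | $B+2\lambda$ if initially linked, else $B$ |
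| slot to its early token of grade $x$ | $\lfloor(B+3\lambda)/x\rfloor$ |
| slot to its late token of grade $x$ | $\lfloor(B+\lambda)/x\rfloor$ |
| $\mathsf{veto}^{o,1}_{s,k}$ to slot $k$ of the board of $s$, if $s$ is older and opposite | $2\lambda$ |
| $\mathsf{inv}_{s,k}$ to $\mathsf{alive}_{s,k}$ | $f_k+1$ |
| filler of round $k$ to its partner | $f_k$ |

### 3.3 Analysis

Every run begins by forming the cores. Indeed, an unfinished star offers a merge of similarity at least $2D$, while all other edges weigh less than $2D$.

Call a vertex outside the cores *free* while it is a singleton. A clustering is *regular* if each cluster is one of the following:

- the *root*: its core and some neighbors of its center, with at most $QX^2$ vertices in all;
- a *live slot*: its core and at most $3R$ of its tokens;
- a *dead pair*: the union of two such slot clusters, from opposite sides of one board;
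- a *spent pair*: a filler and its partner, or $\mathsf{inv}_{s,k}$ and $\mathsf{alive}_{s,k}$;
- a free vertex.

The first lemma rules out all unintended kinds of merges.

**Lemma 3.1.** *In a regular clustering, every pair of similarity at least $\tau$ is of one of these kinds:*

*(a) the root and a free neighbor of its center;*

*(b) two opposite live slots of one board;*

*(c) a live slot and one of its free tokens;*

*(d) a free filler and its free partner, or a free $\mathsf{inv}_{s,k}$ and a free $\mathsf{alive}_{s,k}$.*

*Proof.* Call the cores and the single vertices outside them *atoms*. Two atoms are *strong* if, viewed as clusters, they are of one of the kinds (a)–(d). A strong pair has similarity at most
$$\max\{B/(\sigma-1)^2,\ (B+3\lambda)/\sigma^2\}\le1.03\tau .$$
Any other pair of atoms has similarity at most $\max\{n\gamma,\,2\lambda/\sigma\}\le0.05\tau$. The similarity of two clusters $A,A'$ is the average, over $(a,a')\in A\times A'$, of the similarity of the atoms containing $a$ and $a'$.

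The *bulk* of a cluster is the union of its cores, or the whole cluster if it has none. The bulk contains at least 97% of the cluster, since $(\sigma-1)^2/X^2\ge0.97$. So at most 6% of the pairs $(a,a')$ have a member outside the bulks.

Suppose both bulks are single atoms. If they are strong, the clusters are of a listed kind. Otherwise no pair from the bulks is strong.

In the remaining case one cluster is a dead or spent pair. Its bulk consists of two atoms of equal size, and no third atom is strong with both. So at most half of the pairs from the bulks are strong.

An unlisted pair of clusters therefore has similarity at most $0.56\cdot1.03\tau+0.05\tau<\tau$. ∎

The second lemma shows that the remaining merges happen as intended.

**Lemma 3.2.** *Suppose the machine is proper with load $\Lambda$. For every run of HAC there is an execution such that, after the cores are formed, the run performs exactly the following merges for $k=1,\dots,R$ in turn.*

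1. *The root absorbs the variables set and the rules fired in round $k$, all at similarity greater than $f$.*
2. *The slots matched in round $k$ form dead pairs. Every surviving slot $s$ absorbs its false veto, $\mathsf{dead}_{s,k}$ and $\mathsf{inv}_{s,k}$.*
3. *For every dead slot $s$, the vertex $\mathsf{inv}_{s,k}$ merges with $\mathsf{alive}_{s,k}$.*
4. *Every filler of round $k$ joins the root or its partner, and at least one joins its partner.*

*The root's merges in item 4 may be interleaved with items 2 and 3.*

The proof is in Appendix A.1.

*Proof of Theorem 4.* The bounds on size and weights follow from the construction. By Lemma 3.2, a true internal variable first merges at similarity greater than $f$. A false one is still free when a filler of round $R$ joins its partner at similarity $f$, so its first merge has similarity at most $f$.

We bound the arboricity without assuming that the machine is proper. A free rule has similarity at least $(D-2n\gamma)/n>n\gamma$ to the cluster containing the root's center, and at most $n\gamma$ to any other cluster. So every rule is always free or in that cluster. In a contracted graph, one forest covers the edges at that cluster, and $h+2$ star forests cover the other edges at free rules.

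What remains is a minor of the graph obtained from $G$ by deleting the root's center and all rules. Each component of this graph contains at most $P$ slot centers, and becomes a forest when they are removed. Its minors thus have treewidth at most $P+1$, and hence arboricity at most $P+1$. ∎

## 4 Matrix Queries

**Overview.** We store each $b\times b$ block of $M$ on a board, with one slot per row or column. A query with a positive answer kills slots. We use sampling to ensure that only $O(\log N)$ slots per board die at a time, and we move their rows and columns to spare slots. A move needs the $b$ bits of a row or column whose index is known only at run time. Scanning the block for them would cost $b^2$ per move and cancel the whole saving, so we route them through a nonblocking network instead.

Let $A_1,\dots,A_g$ be $b\times b$ Boolean matrices, with $g,b\le N^{O(1)}$. A *staged computation* has $T$ stages. In each stage, a circuit of $O(gb)$ ordinary gates reads wires computed earlier and outputs a pair $(U,V)$ for each matrix $A_i$. The *answer*, available to later stages, is the set of rows of $A_i[U,V]$ that contain a one. The computation is *$L$-bounded* if, in each of these submatrices, at most $L$ columns contain a one.

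**Lemma 4.1.** *Let $L\ge1$ and $TL=\tilde O(b)$. From a staged computation one can build, in randomized $\tilde O(gb^2)$ time, a board machine with*
$$R=T(2L+1),\quad P=2b+R,\quad h\le b,\quad S=\tilde O(gbR),\quad E=\tilde O(gb^2).$$
*If the computation is $L$-bounded, then whp the machine is proper with load $\tilde O(gb)$, and every execution computes all wires correctly.*

*Proof.* **Circuits.** We represent a wire $w$ by variables $w^0$ and $w^1$, one of which will be set. To run a circuit in round $k$, we copy each of its input wires with the rules $w^c\wedge\mathsf{tick}_k\to\hat w^c$, set its constants from $\mathsf{tick}_k$, and give each gate one rule per row of its truth table. If its input wires are determined by round $k$, the circuit is evaluated exactly in round $k$. The pair $(\mathsf{dead}_{s,k-1},\mathsf{alive}_{s,k-1})$ can serve as an input wire.

If wires $w$ and $w'$ carry the two bits of the instruction for slot $s$, we add the rules $w^{1-o}\to\mathsf{veto}^{o,e}_{s,k}$ and $(w')^{1-e}\to\mathsf{veto}^{o,e}_{s,k}$ for all $o,e$. Exactly the intended veto stays false.

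**Boards.** Fix a matrix $A=A_i$. Call its rows and columns *lines*, and call the $b$ entries of a line its *record*. Initially, $b$ left and $b$ right non-spare slots hold the rows and columns, linked according to $A$. Spare slots alternate between left and right. We maintain the following.

**Invariant 1.** *Two live slots holding row $j$ and column $j'$ are linked if and only if $A[j,j']=1$. At the start of a stage, every line is held by a live slot.*

A stage takes $2L+1$ rounds. In the first, we run the stage's circuit and give $o=1$ to the slots holding lines of $U$ or $V$. In all other cases $o=0$. At most $L$ rows and $L$ columns die. Since the matching is maximal, these lines cover every one of $A[U,V]$.

In each of the next $2L$ rounds, we check whether a dead slot on the new slot's side still holds a line. If so, we *move* one such line to the new slot and fetch its record. Each opposite slot that holds a line, say line $j$, receives bit $j$ of the record as its $e$. In all other cases $e=0$.

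These rounds provide $L$ new slots on each side, so every dead line is moved. Slots receive lines only when they are new, and the link between two holders is set in the round of the newer one. Hence Invariant 1 is preserved.

The fetched records also give the answer. We include a fetched row if its record meets $V$. For a fetched column, we include all rows of $U$ in which its record has a one. This is correct because the fetched lines cover all ones of $A[U,V]$.

**Cost.** In each round, circuits for each board update the index held by each slot, the current query and the partial answer, and compute the instructions. With the lookup circuits of Section 1.3, this takes $\tilde O(b)$ gates. Fetching is provided by Lemma 4.2 below. Summing over boards and rounds gives the stated bounds. ∎

**Lemma 4.2.** *Fetching can be implemented for one board with $\tilde O(bR)$ variables and rules, of total length $\tilde O(b^2)$ and with at most $b$ heads per rule. Whp the following holds for every sequence of moves. The record of the line moved in round $k$, or zero if there is no move, appears on designated wires during Step 1 of that round, and the added load is $\tilde O(b)$.*

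The proof is in Appendix A.2.

*Proof of Theorem 1.* Pad $M$ with zeros so that $b$ divides $N$. Permute its columns uniformly at random, and cut it into $g=(N/b)^2$ blocks. Note that $gb\ge N$.

Let $J=\lceil\log_2N\rceil$. For $0\le i\le J$, let $Z_i$ contain each column independently with probability $p_i=2^{i-J}$, so that $Z_J$ contains all columns. Let $\kappa$ be a sufficiently large integer of order $\log N$. For any fixed set $Y$ of columns, whp every $i$ satisfies
$$|Y\cap Z_i|\le6\kappa\qquad\text{or}\qquad i\ge1\text{ and }Y\cap Z_{i-1}\ne\emptyset. \tag{1}$$
Indeed, if $p_i|Y|\le\kappa$, the first alternative fails with probability at most $2^{-6\kappa}$ by a Chernoff bound. Otherwise $i\ge1$, and the second fails with probability at most $\exp(-\kappa/2)$.

Sort the circuit topologically and cut it into $O(q)$ pieces, each a single query or product gate, or at most $N$ ordinary gates. An ordinary piece becomes one stage with empty queries. Each other piece becomes stages $0,\dots,J$, followed by one stage that collects the result. The sets $U,V$ below are the true arguments of the gate, so they do not depend on our random choices.

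*Query gates.* In stage $i$, if no one has been found yet, we pose $(U,V\cap Z_i)$, restricted to each block. Otherwise we pose empty queries. This determines the gate's value. Let $Y$ be the set of columns of $M[U,V]$ that contain a one. By (1), every posed submatrix has at most $6\kappa$ such columns.

*Product gates, for $b\le\sqrt N$.* Let $V$ be the support of the input vector. In stage $i$ we pose $(U_i,V\cap Z_i)$, where $U_i$ is the set of rows in which no one has been found yet. The union of the answers is the product. Apply (1) to the ones of each row within $V$. Every row of $U_i$ then has at most $6\kappa$ ones in $V\cap Z_i$. So for each block of rows, at most $6\kappa b$ columns contain a relevant one. This set of columns is independent of the permutation. The probability that $L=36\kappa$ of them land in a given block of columns is at most
$$\binom{6\kappa b}{L}\left(\frac bN\right)^{L}\le\left(\frac{18\kappa b^2}{LN}\right)^{L}\le2^{-L}.$$

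By a union bound, the staged computation is $L$-bounded whp, with $T=\tilde O(q)$. Lemma 4.1 and Theorem 4 now give $n=\tilde O(gbq)=\tilde O(N^2q/b)$, $m=\tilde O(gb^2)=\tilde O(N^2)$ and $\bar\alpha=\tilde O(b)$. A wire $w$ has value one exactly when the first merge of $w^1$ has similarity greater than $f$. ∎

### 4.1 Lower Bounds

*Proof of Theorem 2.* Suppose such an algorithm exists, and assume without loss of generality that $\epsilon<1$. Given a circuit as in the hypothesis, set
$$b=\lfloor N^{2\theta/\mu}\rfloor,\qquad q=\lfloor N^{2(1+\theta-\mu)/\mu}\rfloor,\qquad n=\lceil N^{(2+\epsilon/2)/\mu}\rceil .$$
Then $N^{\Omega(1)}\le q\le b\le N$. Cut a topological order into $O(N/q)$ parts, each with at most $q$ query gates and $qN$ ordinary gates. Evaluate the parts in order with Theorem 1, replacing wires from earlier parts by constants. For each graph, run the HAC algorithm $O(\log N)$ times and take the majority value of each wire.

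Each graph has $\tilde O(N^{2/\mu})$ vertices, $\tilde O(N^2)$ edges and $\bar\alpha=\tilde O(N^{2\theta/\mu})$. For large $N$ these are at most $n$, $n^\mu$ and $n^\theta$, respectively. Since $\theta<1$, one call takes time
$$O(n^{1+\theta-\epsilon})=O\big(N^{(2(1+\theta)-\epsilon)/\mu}\big)=O(qN^{2-\epsilon/\mu}).$$
The total, including the construction of the graphs, is $\tilde O(N^3/q+N^{3-\epsilon/\mu})$. This contradicts the hypothesis. ∎

*Proof of Theorem 3.* Proceed as above with $q=b=\lfloor\sqrt N\rfloor$. Each part with $q$ product gates and $qN$ ordinary gates takes $\tilde O(N^{5/2-2\epsilon})$ time. There are $O(\sqrt N)$ parts, which proves the first claim.

For an automaton, read the word backwards and maintain the vector $v$ of states that accept the current suffix. Let $M_c$ be the transition matrix of the next symbol $c$. The new vector equals $M_cv$ on existential states and $\neg(M_c\neg v)$ on universal states. Place the matrices $M_c$ on the diagonal of one matrix. Each symbol then costs two product gates and $O(N)$ ordinary gates, so there are $O(\ell/\sqrt N)$ parts. ∎

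**A consequence of refuting the hypothesis.** Consider a Boolean network on $K$ variables, in which each step updates every variable by its own monotone DNF of constant width $2r$. Direct simulation of a dense network takes $\Theta(K^{2r+1})$ time per step. Each DNF is one query to a $K^r\times K^r$ matrix indexed by $r$-tuples of variables. Placing these matrices on a diagonal gives $N=K^{r+1}$, and $N$ queries simulate $K^r$ steps. If the hypothesis fails with some $\epsilon$, then $K^r$ steps can be simulated in $O(K^{2r+3-\epsilon(r+1)})$ time per step. This is a polynomial improvement for every $r\ge2/\epsilon$.

## 5 Conclusion

We showed that exact average-linkage HAC on $\tilde O(N^2)$ edges can run a circuit that makes $N$ adaptive queries to an $N\times N$ matrix. A polynomial improvement over the exact algorithm of [6], by any method, would therefore speed up all such circuits. Under the Static OuMv Hypothesis, that algorithm is optimal up to subpolynomial factors throughout its polynomial parameter range.

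The main open question is whether the hypothesis is true, and in particular whether it follows from the OMv conjecture. It would also be interesting to know whether refuting it suffices to obtain a faster HAC algorithm.

## A Deferred Proofs

### A.1 Framework Analysis

*Proof of Lemma 3.2.* We use induction on $k$. We also maintain that the clustering is regular, and that after round $k$ the size $\rho$ of the root satisfies
$$Qy_k^2-1\le\rho\le Qy_k^2+2. \tag{2}$$
Both hold for $k=0$, once the cores are formed. The merges of the earlier rounds imply the following at the start of round $k$.

- The variables and rules in the root are exactly those set or fired so far.
- No input, filler or inverter of an earlier round is free. The free inputs of round $k$ are exactly those that the machine is about to set.
- Every live slot has size $x_k$ and no free token of lower grade.
- The total weight between two opposite live slots of a board is $B+2\lambda$ if they are linked, and $B$ otherwise. This is because the only edge that can be added between them comes from the veto absorbed by the older slot in the round of the newer one.

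**Deduction.** The *priority* of a free neighbor of the root's center is its total weight to the root cluster. Among merges of kind (a), the best is with a vertex of highest priority. Call a rule *ready* if its body is in the root, and a variable *ready* if it is a head of a rule in the root. As long as the root absorbs only ready rules, the priorities are as follows.

- A ready vertex has priority at least $D$.
- An input of round $j$ has priority $D-2j+1$, and a filler of round $j$ has priority $D-2j$. Both exceed $D-\gamma$.
- Any other variable has priority $D-\gamma$, since no rule in the root has a free variable in its body.
- Any other rule, with $h'$ heads, has priority at most $D-(h'+1)\gamma+h'\gamma=D-\gamma$.

So the root prefers ready vertices, then inputs of round $k$, then fillers of round $k$. Every variable that the machine sets in this round is free, because vetoes absorbed by slots stay false. If no other merge intervenes, the root therefore absorbs exactly the at most $\Lambda$ vertices of item 1 before any filler.

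To see that nothing intervenes, write $y=y_{k-1}$. By (2) and the choice of $Q$, the root has size at most $Qy^2+2+\Lambda\le Qy(y+1)$ during these merges. Their similarity is at least
$$\frac{D-\gamma}{Qy(y+1)}\ \ge\ \frac{B-\lambda}{y(y+1)}\ >\ \frac{B+3\lambda}{(y+1)^2}=\frac{B+3\lambda}{x_k^2},$$
where the strict inequality is equivalent to $B>\lambda(4y+1)$. The right side exceeds $f\ge\tau$ and bounds every pair of kinds (b)–(d). By Lemma 3.1, this proves item 1.

**Fillers.** While a filler of round $k$ is free, it offers a merge of similarity $f_k\ge\tau$ with its partner. So every merge is of a kind listed in Lemma 3.1. Absorbing a filler changes no priority, so during this time the root absorbs only fillers of round $k$.

When the root has size $\rho$ and absorbs such a filler, we have $D/\rho\ge f_k$. Since $f_k>B/y_k^2-2$ and $B/y_k^2\ge\tau\ge2Qy_k^2+2$, this gives $\rho\le Qy_k^2+1$. The root's size thus stays at most $Qy_k^2+2\le QX^2$. By (2), the number of fillers it absorbs in this round is at most
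$$Q(y_k^2-y_{k-1}^2)+3\le6QX+3<7QX .$$
Hence the fillers cannot run out before one of them joins its partner. Merges between the root and fillers do not affect any of the other merges, which we consider next.

**Slots.** Let $x\in\{x_k,x_k+1,x_k+2\}$. Suppose every live slot has size $x$, exactly one free token of grade $x$, and none of lower grade. For $x=x_k$ this holds because the machine is proper. After multiplication by $x^2$, the pairs of kinds (b)–(d) have the following similarities.

| Pair | Scaled similarity |
|---|---|
| a slot of size $x$ and its early token of grade $x$ | in $(B+2\lambda,\ B+3\lambda]$ |
| two linked slots, both of size $x$ | $B+2\lambda$ |
| a slot of size $x$ and its late token of grade $x$ | in $(B,\ B+\lambda]$ |
| any other pair of kinds (b)–(d) | at most $B$ |

The first and third rows use $\lambda\ge x$. For the last row, two unlinked slots give at most $B$. A pair involving a slot that has grown to size $x+1$, or a token of higher grade, gives at most $(B+3\lambda)x/(x+1)\le B$. A pair of kind (d) gives at most $Bx^2/y_k^2\le B$.

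While some live slot has size $x$, a merge from the first three rows is available. So all early tokens of grade $x$ are absorbed first. Next, linked pairs among the slots with late tokens merge until none is left, and these pairs form a maximal matching. Finally, the remaining live slots absorb their late tokens. All surviving slots now have size $x+1$.

For $x=x_k$, this carries out Step 3 of Algorithm 1, and we take the resulting matching as the adversary's choice. An absorbed veto with $e=1$ adds $2\lambda$ to the weight between its slot and the new slot exactly when Step 4 calls for a link. For $x=x_k+1$ and $x=x_k+2$, the tokens $\mathsf{dead}_{s,k}$ and $\mathsf{inv}_{s,k}$ are free and early. Every live slot absorbs them, and no slot dies. This proves item 2.

**End of the round.** All live slots now have size $y_k+1$. Pairs of kinds (b) and (c), and pairs of kind (d) from later rounds, have similarity at most
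$$\frac{B+3\lambda}{(y_k+1)^2}\le\frac{B}{y_k(y_k+1)}\le\frac B{y_k^2}-2<f_k .$$
The inverters of round $k$ that are still free are those of dead slots. They merge with their $\mathsf{alive}$ variables at similarity $f_k+1$, which proves item 3.

Only then can fillers join their partners, at similarity $f_k$. Each remaining filler of the round joins its partner or the root before any other merge occurs, which proves item 4. When a filler joins its partner, we have $(D-2k)/\rho\le f_k\le B/y_k^2$, and so $\rho\ge Qy_k^2-1$. This establishes (2). Every merge described above preserves regularity. ∎

### A.2 Fetching Records

*Proof of Lemma 4.2.* The first time a line moves, its record is written into a *port*. Later moves read it from the spare slot that held it last.

**Ports.** Create $\lfloor\log_2R\rfloor+1$ layers of $2R$ ports each. In each layer, assign to each line $d=\Theta(\log N)$ independent random ports. The probability that, in a given layer, some set of $j\le R$ lines has fewer than $j$ assigned ports is at most
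$$\sum_{j\ge1}(2b)^j(2R)^j2^{-dj}.$$
So whp there is no such set in any layer.

When a line moves for the first time, give it an unused assigned port in the lowest layer that has one. There are at most $R$ such requests. If $j$ requests pass over a layer, their assigned ports there, at least $j$ of them, were all taken by other requests. Hence at most half of the requests that reach a layer pass over it. It follows that every request is served, in whatever order the requests arrive.

**Registers.** Take a nonblocking network with $\tilde O(R)$ sources and sinks. For $k\le R$, source $k$ and sink $k$ belong to spare slot $k$. Each port is a further source. Give every network vertex a *register* of $b$ wires, that is, $2b$ variables. We add three types of rules.

1. For each line and each port assigned to it, there is a variable $\mathsf{write}$ and one rule with this body. Its $b$ heads write the line's record into the port's register.
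2. For each network edge $(z,z')$, there is a variable $\mathsf{open}$ and $2b$ rules. Each has $\mathsf{open}$ and one variable of the register of $z$ as its body, and the corresponding variable of $z'$ as its head.
3. For each $k\le R$, there are $2b$ rules that copy the register of sink $k$ to that of source $k$.

**Control.** In round $k$, a circuit keeps track of the used ports and network vertices. If no line moves, it writes zeros into sink $k$. Otherwise it selects a source. This is source $j$ if the line leaves spare slot $j$. If the line moves for the first time, the source is a port chosen as above, and the circuit sets the corresponding $\mathsf{write}$ variable. No source is selected twice, since a slot gives up its line only once and a port is used only once.

By the nonblocking property, some path of unused vertices leads from this source to sink $k$. The circuit finds one by marking the reachable unused vertices in topological order, and then following marked predecessors back from the sink. This takes a number of gates linear in the size of the network. It then sets $\mathsf{open}$ on the edges of the path. The whole circuit has $\tilde O(b)$ gates, and it needs one rule per round for each $\mathsf{write}$ and $\mathsf{open}$ variable.

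**Correctness and cost.** The open edges always form vertex-disjoint paths. So each register receives at most one record, and sink $k$ receives that of the selected source during Step 1 of round $k$. By induction on $k$, this is the record of the moved line. The third type of rule stores it in source $k$ for the line's next move.

In one round, only the $O(\log N)$ registers of one path and one further source are written, so the added load is $\tilde O(b)$. There are $\tilde O(bR)$ variables and rules. All rules have constant length, except for the $\tilde O(b)$ rules of the first type, which have $b$ heads each. Since $R=\tilde O(b)$, the total length is $\tilde O(b^2)$. ∎
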